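\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cm}{Cluster-Margin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{How Many Labels Can Repulsive Batch Sampling Save?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch active learning methods spread each batch over the data to avoid redundant queries. The analysis of \cm\ by \citet{citovsky} suggests that the resulting label savings grow like $\log k$ with the batch size $k$. We determine how large the savings can be, measured against independent sampling at rates proportional to the same inclusion probabilities. Suppose that the labels come from a fixed hypothesis in a class of VC dimension $d$, and that an algorithm draws $r$ negatively correlated batches. We show that independent sampling with $O(\log(r\min\{d,k\}/\delta))$ times as many labels, and unrestricted computation, reproduces the whole run of the algorithm up to total variation $\delta$. For \cm, with any embedding and clustering, the factor is at most $\ln(1+r\min\{d,k\}/\delta)$. For one batch this is tight up to an additive constant. Worst-case agnostic guarantees of order $k^{-1/2}$ are matched with a factor of $4$. Without negative correlation, a factor of $rd/\delta$ suffices for noiseless labels and $\Omega(d/\log d)$ can be necessary. The main tool is a strengthening of the fractional Kahn--Kalai theorem: every spread random set can be coupled with an independent sample that misses each of its elements with exponentially small probability.
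\end{abstract}

\section{Introduction}

Labels are often the most expensive part of training a model, and retraining after each new label is rarely affordable. Active learning systems therefore request labels in large batches. The examples on which a model is least certain may resemble one another, so most batch methods add a mechanism for \emph{diversity}: selecting one example makes similar examples less likely to be selected.

The \cm\ algorithm of \citet{citovsky} applies this idea to batches of up to a million examples. It clusters the pool once, takes the examples of smallest margin at each iteration, and samples from their clusters in round-robin order. To explain its success, \citeauthor{citovsky} compare it with uniform sampling from the low-margin region. For thresholds on the line, one point from each of $k$ equal clusters leaves a worst-case version space smaller by a factor of order $\log k$. For anchored rectangles in dimension $d$, they report a gain of $(\log k)/d$ for a related ``volume-based'' sampler. They conclude that the benefit grows with the batch size and shrinks with the dimension, and they ask how clustering and volume-based samplers are related in general.

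A diverse sampler does two things. It changes the probability with which each example is selected, and it makes the selections dependent. The first effect needs only a score for each example. The second is what makes batch selection a joint problem. We are not aware of a bound on its value for general hypothesis classes, beyond the factor $\log k$ that comes from coupon collecting.

In this paper we give such a bound, and show that it is tight. For a fixed target and negatively correlated batches, the roles of the two parameters are reversed: the possible gain grows like $\log d$, and stops growing with $k$ once $k\ge d$. The proof is a simulation. From an independent sample we build a training set with nearly the same law as the one that the batch algorithm would have collected. The conclusion thus holds for every training routine that the algorithm might use and for every measure of performance.

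Our contributions are the following.
\begin{itemize}\setlength\itemsep{0mm}
\item For noiseless labels from a class of VC dimension $d$, we simulate any $r$ negatively correlated batches to accuracy $\delta$ with $O(\log(r\min\{d,k\}/\delta))$ times as many independently chosen labels. For one batch of \cm\ we find the worst-case factor up to an additive constant (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item We prove a coupling theorem for spread random sets that preserves their law and controls every element separately (Theorem~\ref{thm:coupling}).
\item For noiseless labels, $O(\log(d/\delta))$ round-robin passes over any clustering can replace any negatively correlated sampler whose inclusion probabilities are at most those of one pass (Theorem~\ref{thm:cluster}). This gives one direction of the equivalence sought by \citeauthor{citovsky}, for such samplers.
\item We extend the simulation to finite, well-specified noise models. We also transfer worst-case agnostic guarantees from negatively correlated batches to independent ones at constant cost (Theorems~\ref{thm:noise} and~\ref{thm:agnostic}).
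\item For noiseless labels and arbitrary dependence, the gain is still bounded independently of $k$, but it can be nearly linear in $d$ (Theorem~\ref{thm:arbitrary}).
\end{itemize}

\subsection{Related Work}

Diversity has been enforced through core-sets \citep{sener}, $k$-means++ seeding \citep{ash}, determinantal point processes \citep{biyik} and clustering \citep{citovsky}. \citet{gentile} prove fast rates for a batch method built on a diversity measure. \citet{kirsch} observe that simple randomized sampling from single-example scores often performs as well as joint selection. Our results give a general, information-theoretic counterpart to that observation.

In linear regression, dependent sampling is known to remove a factor $\log d$ from the cost of independent leverage-score sampling in some settings \citep{shimizu}. For monotone submodular objectives, independent selection retains a constant fraction of the value of any joint selection with the same marginals \citep{calinescu}. Neither result bounds the labels needed to reach a given classification error. \citet{sabato} simulate pool-based algorithms by stream-based ones, whose queries may depend on each other.

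Our coupling belongs to the study of spread measures. \citet{fknp}, building on \citet{alwz}, show that oversampling by a factor $O(\log k)$ captures a whole set from the support of a spread measure on $k$-sets. We use their idea of shrinking the uncovered part in stages, and the planting argument of \citet{mnsz}. Weighted versions are due to \citet{parkpham} and, with exponentially small uncovered weight, to \citet{pham}. The latter is the closest result to ours. It finds a well-covered set for weights that are given in advance and may depend on the set. We need a set with a prescribed law that is well covered for weights we do not know. Our other ingredients are the one-inclusion predictor of \citet{hlw} and two thinning lemmas, whose origins are given in Appendix~\ref{app:thin}.

\section{Algorithm}\label{sec:algorithm}

Let $X$ be a finite pool, in which duplicates count as distinct examples. A \emph{batch algorithm} $\cA$ runs for $r$ iterations. Its \emph{transcript} consists of the batches drawn so far and their labels. Random bits used for other purposes, such as training, are drawn at the start and belong to the transcript. Given the transcript, $\cA$ specifies the law of a random set $S$ of examples that are in no earlier batch. The size of $S$ is determined by the transcript and is at most $k$. The output of $\cA$ is a function of the final transcript. We write
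\[
\pi(x)=\Pr[x\in S]
\]
for the inclusion probabilities at the current iteration.

For $q:X\to[0,\infty)$, let $\Ind(q)$ be the law of the set that contains each $x$ independently with probability $1-e^{-q(x)}$. Its expected size is at most $\sum_xq(x)$. The union of independent draws from $\Ind(q)$ and $\Ind(q')$ has law $\Ind(q+q')$.

\begin{definition}\label{def:sim}
An \emph{independent version of $\cA$ with overhead $\lambda$} builds a transcript in $r$ iterations. At each iteration it computes $\pi$ from its current transcript, requests only the labels of a set with law $\Ind(\lambda\pi)$, and appends one labeled batch. It is a \emph{$\delta$-simulation} if, for every target, its final transcript is within total variation distance $\delta$ of the transcript of $\cA$.
\end{definition}

An independent version requests at most $\lambda k$ labels per iteration in expectation. Our main simulation is Algorithm~\ref{alg:sim}. It uses the function
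\[
\Lambda(\eta)=18\,\lceil 2\log_2(9/\eta)\rceil,\qquad 0<\eta<1,
\]
and has overhead $1+\Lambda(\eta)$.

\begin{algorithm}[t]
\caption{Independent simulation of a batch algorithm}\label{alg:sim}
\begin{algorithmic}[1]
\REQUIRE Pool $X$, batch algorithm $\cA$, parameter $\eta\in(0,1)$.
\STATE Start a transcript with no batches.
\FOR{$i=1,\dots,r$}
\STATE Obtain from $\cA$ the law $\mu$ of the next batch and its inclusion probabilities $\pi$.
\STATE Draw $V\sim\Ind(\pi)$ and $W\sim\Ind(\Lambda(\eta)\pi)$ independently.
\STATE Request the labels of $V\cup W$.
\STATE Draw $S$ given $W$ from the coupling of Theorem~\ref{thm:coupling}, so that $S\sim\mu$.
\STATE Guess the missing labels of $S$ from the labels of $V$.
\STATE Append $S$ and its labels to the transcript.
\ENDFOR
\RETURN the output of $\cA$ on the transcript.
\end{algorithmic}
\end{algorithm}

\textbf{Sampling step.} Two independent samples are labeled together. The smaller one, $V$, trains a predictor. For a class of VC dimension $d$, this predictor errs on at most $d$ examples of a batch in expectation, however large the batch is.

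\textbf{Coupling step.} A batch $S$ with the correct law is placed almost entirely inside the larger sample $W$. Placing all of it there can require overhead $\log k$. We settle for covering each of its examples with probability $1-\eta$.

\textbf{Imputation step.} The remaining labels are guessed. The simulation fails only if an example is both uncovered and mispredicted, so $\eta$ need only be small compared with $1/d$. We do not know where the predictor errs, which is why the coupling must control every example separately.

\section{Theoretical Analysis}\label{sec:theory}

We first describe the samplers to which the analysis applies. We then give the guarantees for noiseless and noisy labels, and finish with lower bounds. All proofs are in Appendix~\ref{app}. Throughout, $0<\delta\le1/2$. Labels are \emph{noiseless} if they are given by a fixed, unknown target $h$ in a known class $\cH\subseteq\{0,1\}^X$ of VC dimension at most $d$, where $d\ge1$.

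\subsection{Samplers Considered}

\begin{definition}\label{def:rep}
A random set $S\subseteq X$ is \emph{$p$-spread}, for $p:X\to[0,\infty)$, if $\Pr[T\subseteq S]\le\prod_{x\in T}p(x)$ for all $T\subseteq X$. It is \emph{repulsive}, or negatively correlated, if it is $\pi$-spread. It is \emph{strongly repulsive} if $\Pr[x\in S\mid T\subseteq S]\le\pi(x)$ whenever $x\notin T$ and $\Pr[T\subseteq S]>0$. An algorithm is (strongly) repulsive if its next batch is so for every transcript.
\end{definition}

By the chain rule, a strongly repulsive set is repulsive.

\textbf{\cm:} given the transcript, round-robin sampling takes a uniform subset of some size $k_j$ from the $n_j$ low-margin examples of cluster $j$, independently across clusters. If $T$ has $t$ examples in the cluster of $x$, the conditional probability of $x$ is $(k_j-t)/(n_j-t)\le k_j/n_j$. The uniform seed batch is the case of one cluster. So the algorithm is strongly repulsive for every embedding, clustering and margin score.

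\textbf{Determinantal samplers:} fixed-size determinantal processes with positive semidefinite kernels are negatively associated \citep{bbl,anari}, and hence strongly repulsive.

\textbf{Dependent rounding:} pipage and swap rounding onto the bases of a matroid are repulsive \citep{cvz}.

We make no such claim for $k$-means++ seeding, to which only Theorem~\ref{thm:arbitrary} applies.

\subsection{Simulation and Connection to \cm}

Algorithm~\ref{alg:sim} rests on the following theorem, in which the size of $S$ plays no role.

\begin{theorem}\label{thm:coupling}
Let $S$ be a $p$-spread random subset of a finite set $X$, and let $0<\eta<1$. There is a coupling of $S$ with $W\sim\Ind(\Lambda(\eta)p)$ such that
\[
\Pr[x\in S\setminus W]\le\eta\,\Pr[x\in S]\qquad\text{for every }x\in X.
\]
\end{theorem}

When $|S|\le k$, the choice $\eta=1/(2k)$ gives $S\subseteq W$ with probability at least $1/2$. This recovers the theorem of \citet{fknp}. Our main result takes $\eta$ much larger.

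\begin{theorem}\label{thm:main}
Let the labels be noiseless, let $\cA$ draw $r$ batches of size at most $k$, and put $D=\min\{d,k\}$.
\begin{itemize}\setlength\itemsep{0mm}
\item[(a)] If $\cA$ is repulsive, it has a $\delta$-simulation with overhead $1+\Lambda(\delta/(rD))=O(\log(rD/\delta))$.
\item[(b)] If $\cA$ is strongly repulsive, it has a $\delta$-simulation with overhead $\ln(1+rD/\delta)$.
\end{itemize}
\end{theorem}

The baseline of \citet{citovsky} is uniform sampling from the low-margin set $M$. Suppose that $\pi\le\kappa k/|M|$ on $M$, so that $\kappa$ measures the imbalance of the clusters. An independent sample with constant rate $\lambda\kappa k/|M|$ on $M$ can be thinned to $\Ind(\lambda\pi)$. By part (b), the savings of \cm\ over this baseline are at most a factor
\begin{equation}\label{eq:kappa}
\kappa\,\ln(1+rd/\delta).
\end{equation}
For fixed $d$, $r$ and $\delta$, savings that keep growing with the batch size must therefore come from reweighting small clusters.

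For thresholds and one batch from $k$ equal clusters, \eqref{eq:kappa} equals $\ln(1+1/\delta)$ for every $k$. This is consistent with the factor $\log k$ of \citeauthor{citovsky}. Their calculation uses the largest gap between sampled points, which amounts to choosing the target after seeing the sample.

We next turn to their question of whether clustering can do the work of other samplers.

\begin{theorem}\label{thm:cluster}
Let the labels be noiseless and let $C_1,\dots,C_k$ be any partition of a set $M\subseteq X$. Let $S\subseteq M$ be repulsive, with $\pi(x)\le1/|C_j|$ for $x\in C_j$. For some $m=O(\log(d/\delta))$, label a uniform subset of size $\min\{m,|C_j|\}$ of each cluster, independently. From these labels one can generate a set with the law of $S$, together with labels for it that are all correct with probability at least $1-\delta$.
\end{theorem}

The labeled set is the result of $m$ round-robin passes. The theorem covers any volume-based sampler that meets its two conditions. Theorem~\ref{thm:arbitrary} shows that repulsion cannot be dropped.

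\subsection{Noisy Labels}

We now let the examples carry independent random labels, each drawn once. For a well-specified model, the VC dimension is replaced by the number of bits that describe the model.

\begin{theorem}\label{thm:noise}
Let the label of $x$ have law $P_\theta(\cdot\mid x)$ on a finite label set, where the target $\theta$ lies in a known finite set $\Theta$ with $|\Theta|\ge3$. Every repulsive algorithm with $r$ batches has a $\delta$-simulation with overhead $O(\log(r\ln|\Theta|/\delta))$.
\end{theorem}

For example, if the labels are generated by a multiclass network whose weights occupy $b$ bits, the overhead is $O(\log(rb/\delta))$.

Without a model we cannot predict the missing labels. An agnostic algorithm, however, has to tolerate wrong ones. For $u\in[0,1]^X$, let $x$ have label $1$ with probability $u(x)$, and let $R_u(g)=|X|^{-1}\sum_x|g(x)-u(x)|$ be the risk of $g:X\to\{0,1\}$. We say that an algorithm with output $\hat g$ has \emph{agnostic excess $\varepsilon$} if
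\[
\E R_u(\hat g)-\min_{h\in\cH}R_u(h)\le\varepsilon\qquad\text{for every }u\in[0,1]^X .
\]

\begin{theorem}\label{thm:agnostic}
Let $\cA$ be repulsive with agnostic excess $\varepsilon$. For every $\lambda>0$, it has an independent version with overhead $\lambda$ and agnostic excess $\varepsilon/\alpha$, where $\alpha=\lambda/(1+\lambda)$. If $\cA$ is strongly repulsive, one can take $\alpha=1-e^{-\lambda}$.
\end{theorem}

This bound depends on none of $d$, $k$ and $r$. Suppose that a method has agnostic excess $c/\sqrt k$ at the batch sizes $k$ under consideration. Its independent version at batch size $k/\alpha^2$ has the same guarantee, at $\lambda/\alpha^2$ times the label cost, up to rounding. The factor is $4$ for repulsive methods ($\lambda=1$), and is below $2.46$ for strongly repulsive ones ($\lambda=5/4$).

\subsection{Lower Bounds and Arbitrary Dependence}

A coupon-collector example shows that \cm\ attains the bound of Theorem~\ref{thm:main}(b) for one batch, up to an additive $\ln10$.

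\begin{theorem}\label{thm:lower}
Let $d,k\ge2$ and $D=\min\{d,k\}$, and let $\cH$ be the affine halfspaces in $\mathbb{R}^{d-1}$. There are pools, with arbitrarily large clusters, on which one sampling step of \cm\ determines every label from $k$ queries. On these pools, any learner that recovers every label with probability $1-\delta$ for each target, from the labels of a set with law $\Ind(\lambda\pi)$, needs
\[
\lambda\ge\ln\frac{D-1}{4\delta}.
\]
\end{theorem}

As the clusters grow, the expected size of the independent sample tends to $\lambda k$, so this is also a lower bound on the number of labels.

Finally we remove the assumption of repulsion. The gain remains bounded in terms of $d$, but it can be exponentially larger. The example that shows this selects complementary examples together.

\begin{theorem}\label{thm:arbitrary}
Let the labels be noiseless.
\begin{itemize}\setlength\itemsep{0mm}
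\item[(a)] Every algorithm with $r$ batches has a $\delta$-simulation with overhead $rd/\delta$.
\item[(b)] For infinitely many $d$, there are a class of VC dimension $d$, an integer $n\ge d/\log_2(8d)$, and a one-batch algorithm whose error on the pool is always at most $0.01$. Its inclusion probabilities equal $1/n$ on a set $M$ and vanish elsewhere. Consider the sample $\Ind(\lambda\pi)$ with $\lambda\le n/2$, or at most $n/2$ round-robin passes over any partition of $M$ into clusters of size $n$. Given either sample, every learner has, for some target, error at least $0.49$ with probability at least $3/8$.
\end{itemize}
\end{theorem}

\section{Conclusion}

We have separated two effects of diverse batch sampling, reweighting and dependence, and bounded the second. For noiseless labels and fixed $r$ and $\delta$, repulsion saves at most a factor of order $\log d$ at any batch size, and \cm\ attains this order on some pools. For worst-case agnostic guarantees of order $k^{-1/2}$, it saves at most a factor of $4$.

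These results concern the information in the labels. The simulation discards some labels and imputes others, and we do not claim that it is efficient in general. A fixed training routine applied to the raw independent sample may do worse. It remains open whether the leading constant of Theorem~\ref{thm:main}(b) holds for all repulsive samplers, and whether arbitrary dependence can improve worst-case agnostic guarantees by more than a constant factor.

\appendix

\section{Extended Theoretical Analysis}\label{app}

Examples with $\pi(x)=0$ never occur in $S$. When constructing couplings we remove them from $X$ and sample them independently afterwards. We may therefore assume $p\ge\pi>0$.

\subsection{Proof of Theorem~\ref{thm:coupling}}

The first lemma is the planting argument of \citet{mnsz}, with a sampling rate that may vary between examples.

\begin{lemma}\label{lem:plant}
Let $R$ be $p$-spread, let $a:X\to(0,\infty)$, and let $V\sim\Ind(ap)$ be independent of $R$. One can construct $R'\subseteq R\cup V$, with the same law as $R$, such that
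\[
\E|R'\setminus V|\le\sum_x\Pr[x\in R]\,\ln\bigl(1+e/a(x)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $R$ and put $q=ap$. Write $V=\{x:N(x)\ge1\}$, where the $N(x)$ are Poisson variables with means $q(x)$, independent of each other and of $R$. Let $U=N+\one_R$. For a set $B$ and a vector $u$ of nonnegative integers,
\[
\Pr[N+\one_B=u]=\Pr[N=u]\prod_{x\in B}\frac{u(x)}{q(x)}.
\]
So the law of $U$ has density
\[
Z(u)=\sum_B\mu(B)\prod_{x\in B}\frac{u(x)}{q(x)}
\]
with respect to that of $N$. In particular $\E\ln Z(U)\ge0$, because it is a relative entropy.

Draw $R'$ afresh from the conditional law of $R$ given $U$. Then $R'$ has law $\mu$ and is contained in $R\cup V$. For each $x$ we have $U(x)e^{\one[N(x)=0]}\le N(x)+e\one_R(x)$, and therefore
\[
Z(U)\,\E\bigl[e^{|R'\setminus V|}\bigm|R,N\bigr]\le Y:=\sum_B\mu(B)\prod_{x\in B}\frac{N(x)+e\one_R(x)}{q(x)}.
\]
Averaging over $N$, expanding the product and using that $\mu$ is $p$-spread gives
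\[
\E[Y\mid R]=\sum_B\mu(B)\prod_{x\in B\cap R}\Bigl(1+\frac e{q(x)}\Bigr)
=\sum_{T\subseteq R}\mu\{B:B\supseteq T\}\prod_{x\in T}\frac e{q(x)}
\le\prod_{x\in R}\Bigl(1+\frac e{a(x)}\Bigr).
\]
Two applications of Jensen's inequality yield $\E|R'\setminus V|\le\E\ln Y-\E\ln Z(U)\le\E\ln\E[Y\mid R]$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:iterate}
Let $S$ be $p$-spread with inclusion probabilities $\pi$. Let $a:X\to(0,\infty)$ and
\[
b=\sum_{x:\,a(x)<6}\pi(x)\ln\bigl(1+e/a(x)\bigr).
\]
For every integer $s\ge0$ there is a triple $(S,W,S^*)$ in which $W\sim\Ind(sap)$ is independent of $S$, the set $S^*\subseteq S\cup W$ has the law of $S$, and $\E|S^*\setminus W|\le2^{-s}\E|S|+2b$.
\end{lemma}

\begin{proof}
For $s=0$ take $W=\emptyset$ and $S^*=S$. Given a triple for $s$, let $R=S^*\setminus W$. Since $R\subseteq S$ and $S$ is independent of $W$, the conditional law of $R$ given $W$ is $p$-spread. Apply Lemma~\ref{lem:plant} to this conditional law, with $V$ independent of $(S,W,S^*)$. This gives $R'\subseteq R\cup V$ such that $(W,R')$ has the law of $(W,R)$.

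Draw $S^{**}$ from the conditional law of $S^*$ given $(W,R)$, evaluated at $(W,R')$. Then $S^{**}$ has the law of $S$, and $S^{**}\setminus W=R'$. Hence $S^{**}\subseteq S\cup W\cup V$. As $\ln(1+e/6)<1/2$ and $\Pr[x\in R]\le\pi(x)$,
\[
\E|S^{**}\setminus(W\cup V)|=\E|R'\setminus V|\le\tfrac12\E|R|+b\le2^{-s-1}\E|S|+2b.
\]
So $(S,W\cup V,S^{**})$ is a triple for $s+1$.
\end{proof}

Lemma~\ref{lem:iterate} controls only the total number of uncovered examples. We now apply it to a growing sequence of prefixes of $X$. The sampling rates decay geometrically on the earlier parts, so the total rate does not depend on the number of prefixes.

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Fix an ordering $x_1,\dots,x_n$ of $X$ and let $m_\ell=\sum_{i\le\ell}\pi(x_i)$. We first construct a coupling such that
\begin{equation}\label{eq:prefix}
\sum_{i\le\ell}\Pr[x_i\in S\setminus W]\le\eta\,m_\ell\qquad\text{for all }\ell.
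\end{equation}
Let $\rho=9/\eta$ and $s=\lceil2\log_2\rho\rceil$. For $j\in\mathbb{Z}$, let $X_j=\{x_\ell:\rho^{j-1}<m_\ell\le\rho^j\}$ and $X_{\le j}=\bigcup_{i\le j}X_i$. The $\pi$-mass of $X_{\le j}$ is at most $\rho^j$. Let $j_0$ and $j_1$ be the smallest and largest indices of nonempty blocks, and let $S^{j_0-1}$ have the law of $S$.

For $j=j_0,\dots,j_1$, apply Lemma~\ref{lem:iterate} on $X_{\le j}$ to the set $S^{j-1}\cap X_{\le j}$, using fresh randomness and the rates
\[
a(x)=6\min\{1,2^{\,i+1-j}\}\qquad(x\in X_i,\ i\le j).
\]
This gives $W^j\subseteq X_{\le j}$, independent of everything drawn at earlier stages, and a set with the law of $S\cap X_{\le j}$. Extend the latter to a set $S^j$ with the law of $S$, using the conditional law of $S$ given $S\cap X_{\le j}$. We have
\begin{equation}\label{eq:nested}
S^j\cap X_{\le j}\subseteq S^{j-1}\cup W^j.
\end{equation}
The rate is below $6$ only on the blocks $X_{j-1-t}$ with $t\ge1$. There $\ln(1+e/a(x))\le\ln(1+2^{t-1})\le t$, so
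\[
b\le\sum_{t\ge1}t\rho^{\,j-1-t}\le4\rho^{\,j-2}.
\]
Since $2^{-s}\rho^j\le\rho^{j-2}$, the lemma gives
\begin{equation}\label{eq:stage}
\E\bigl|(S^j\cap X_{\le j})\setminus W^j\bigr|\le9\rho^{\,j-2}.
\end{equation}

Take $S=S^{j_1}$. The sets $W^j$ are independent, and their rates at any $x$ add up to at most
\[
6s\,p(x)\bigl(1+1+\tfrac12+\tfrac14+\cdots\bigr)=\Lambda(\eta)p(x).
\]
Let $W$ be their union, enlarged by an independent sample so that it has law $\Ind(\Lambda(\eta)p)$. Applying \eqref{eq:nested} at the stages after $j$ shows that $(S\cap X_{\le j})\setminus W\subseteq(S^j\cap X_{\le j})\setminus W^j$. If $x_\ell\in X_j$, then by \eqref{eq:stage} the left side of \eqref{eq:prefix} is at most $9\rho^{j-2}=\eta\rho^{j-1}<\eta m_\ell$. This proves \eqref{eq:prefix}.

Now let $w:X\to[0,\infty)$ and order $X$ by decreasing $w$. Then $w$ is a nonnegative combination of indicators of prefixes, so \eqref{eq:prefix} provides a coupling with
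\begin{equation}\label{eq:weighted}
\sum_xw(x)\bigl(\Pr[x\in S\setminus W]-\eta\pi(x)\bigr)\le0.
\end{equation}
As the coupling of the two given laws varies, the vectors $(\Pr[x\in S\setminus W]-\eta\pi(x))_{x\in X}$ form a compact convex set. If this set missed the nonpositive orthant, a separating hyperplane would give a vector $w\ge0$ having positive inner product with all of its elements. That would contradict \eqref{eq:weighted}.
\end{proof}

\subsection{Two Thinning Lemmas}\label{app:thin}

An \emph{$\alpha$-thinning} of $S$ keeps each element of $S$ independently with probability $\alpha$. The first lemma is the rejection-sampling idea used for determinantal processes by \citet{bta}, stopped at a fixed time.

\begin{lemma}\label{lem:strong}
Let $S$ be strongly repulsive and of fixed size, and let $\lambda>0$. Then $S$, a $(1-e^{-\lambda})$-thinning $A$ of $S$, and $W\sim\Ind(\lambda\pi)$ can be coupled so that $A\subseteq W$.
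\end{lemma}

\begin{proof}
Give the elements of $S$ independent exponential clocks of rate one, and let $A_t$ be the set of those that have rung by time $t$. Because $|S|$ is fixed, the likelihood of the history up to time $t$ is the same for all values of $S$ that contain $A_t$. So $A_t$ is a Markov chain which, in state $T$, adds $x\notin T$ at rate $\Pr[x\in S\mid T\subseteq S]\le\pi(x)$.

We can generate this chain by proposing each $x$ at the times of an independent Poisson process of rate $\pi(x)$, and accepting with probability equal to the ratio of the two rates. The examples proposed by time $\lambda$ form a set $W\sim\Ind(\lambda\pi)$ that contains $A=A_\lambda$. Finally, draw $S$ from its conditional law given $A$.
\end{proof}

A domination of the next kind was conjectured by \citet{talagrand}. The Fourier argument below adapts an idea that we recall from recent work on his discrete convexity problem, for which we cannot give a reference. We claim no priority for the lemma. It is used only in Theorem~\ref{thm:agnostic}.

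\begin{lemma}\label{lem:weak}
Let $S$ be repulsive and let $\lambda>0$. Then $S$, a $\lambda/(1+\lambda)$-thinning $A$ of $S$, and $W\sim\Ind(\lambda\pi)$ can be coupled so that $A\subseteq W$.
\end{lemma}

\begin{proof}
For $z\in[0,\infty)^X$, let $\nu_z$ be the law of the set $G$ that contains each $x$ independently with probability $q_x=z_x/(1+z_x)$. Write $z^T=\prod_{x\in T}z_x$. Fix a nonempty family $\cF\subseteq2^X$ that is closed under taking subsets. Call $c:2^X\to\mathbb{R}$ \emph{feasible} if $c(\emptyset)=1$ and $\sum_{T\subseteq B}c(T)=0$ for all $B\notin\cF$. We claim that, for $z>0$,
\begin{equation}\label{eq:variational}
\frac1{\nu_z(\cF)}=\min_{c\text{ feasible}}\ \sum_Tc(T)^2z^T.
\end{equation}

The functions $\chi_T(G)=\prod_{x\in T}(\one_G(x)/q_x-1)$ form an orthogonal basis of $L^2(\nu_z)$, with $\E\chi_T^2=1/z^T$. So $c(T)=\E[g\chi_T]$ defines a bijection between functions $g$ and vectors $c$. Under it,
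\[
\E g=c(\emptyset),\qquad\E g^2=\sum_Tc(T)^2z^T,\qquad\E[g(G)\mid G\supseteq B]=\sum_{T\subseteq B}c(T).
\]
The last quantity vanishes for all $B\notin\cF$ exactly when $g$ vanishes outside $\cF$. For the forward direction, consider a maximal $B\notin\cF$ with $g(B)\ne0$. Thus $c$ is feasible exactly when $\E g=1$ and $g$ is supported on $\cF$. By the Cauchy--Schwarz inequality, the least value of $\E g^2$ over such $g$ is $1/\nu_z(\cF)$. This proves \eqref{eq:variational}.

Let $c$ attain the minimum for $z=\lambda\pi$. Feasibility does not depend on $z$, so by continuity $1/\nu_z(\cF)\le\sum_Tc(T)^2z^T$ for all $z\ge0$. Given $S$, the set $A$ has law $\nu_{\lambda\one_S}$. Hence
\[
\E\frac1{\Pr[A\in\cF\mid S]}\le\sum_Tc(T)^2\lambda^{|T|}\Pr[T\subseteq S]\le\sum_Tc(T)^2(\lambda\pi)^T=\frac1{\nu_{\lambda\pi}(\cF)}.
\]
Jensen's inequality gives $\Pr[A\in\cF]\ge\nu_{\lambda\pi}(\cF)$. By the theorem of \citet{strassen}, this inequality for all such $\cF$ yields a coupling with $A\subseteq G\sim\nu_{\lambda\pi}$. Since $t/(1+t)\le1-e^{-t}$ for $t\ge0$, we can enlarge $G$ to $W$. Finally, draw $S$ from its conditional law given $A$.
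\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following result of \citet{hlw}. For a class $\cH$ of VC dimension at most $d$, the one-inclusion rule predicts the label of an example from a labeled set. For every finite set $B$ and every $h\in\cH$, there are at most $d$ examples $x\in B$ on which it errs when given the labels of $B\setminus\{x\}$.

\begin{lemma}\label{lem:predict}
Let $V\sim\Ind(q)$. Let $\hat h$ equal $h$ on $V$ and follow the one-inclusion rule, trained on $V$, elsewhere. Then $\sum_xq(x)\Pr[\hat h(x)\ne h(x)]\le d$.
\end{lemma}

\begin{proof}
Let $f_x$ be the probability that the rule errs on $x$ given the labels of $V\setminus\{x\}$. This event is independent of whether $x\in V$, so $\sum_x(1-e^{-q(x)})f_x\le d$. The lemma follows from $\Pr[\hat h(x)\ne h(x)]=e^{-q(x)}f_x$ and $te^{-t}\le1-e^{-t}$.
\end{proof}

In what follows, the \emph{ideal run} of a simulation is the run in which every guess is replaced by the true label. Given the past and all the labels, each batch of the ideal run has the law that $\cA$ prescribes. Its transcript therefore has exactly the law of the transcript of $\cA$. For noiseless labels, the real and ideal runs agree until the first wrong guess. So it suffices to show that each iteration of the ideal run produces a wrong guess with probability at most $\delta/r$.

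\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Run Algorithm~\ref{alg:sim} with $\eta=\delta/(rD)$, guessing with the predictor of Lemma~\ref{lem:predict}. Given the past, $(S,W)$ is independent of $V$. By Theorem~\ref{thm:coupling}, the probability of a wrong guess is at most
\[
\sum_x\Pr[x\in S\setminus W]\Pr[\hat h(x)\ne h(x)]\le\eta\sum_x\pi(x)\Pr[\hat h(x)\ne h(x)]\le\eta\min\{d,k\}=\frac\delta r.
\]

(b) Let $\lambda=\ln(1+rD/\delta)$. Draw $(S,A,W)$ from Lemma~\ref{lem:strong} and request the labels of $W$. Guess those of $S\setminus A$ by the one-inclusion rule trained on $A$. Condition on $S$. For $x\in S$, let $f_x$ be the probability that the rule errs on $x$ given the labels of $A\setminus\{x\}$. This event is independent of whether $x\in A$, and $|A|\le k$, so $(1-e^{-\lambda})\sum_{x\in S}f_x\le D$. The probability of a wrong guess is at most
\[
e^{-\lambda}\sum_{x\in S}f_x\le\frac{D}{e^\lambda-1}=\frac\delta r.\qedhere
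\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cluster}}

\begin{proof}
Put $p(x)=1/|C_j|$ for $x\in C_j$, so that $S$ is $p$-spread. Let $\eta=\delta/(2d)$, $\lambda=\Lambda(\eta)$ and $m=\lceil1+\lambda\log_2e+\log_2(1/\eta)\rceil$.

For each $j$, draw independent uniform examples $z_{j,0},z_{j,1},\dots$ from $C_j$, and an independent Poisson variable $N_j$ with mean $\lambda$. Extend $\{z_{j,0},\dots,z_{j,m-1}\}$ uniformly at random to a subset of $C_j$ of size $\min\{m,|C_j|\}$. By symmetry this subset is uniform, and we take it as the labeled one. Equivalently, the other variables can be drawn from their conditional law given the labeled subsets.

The set $W=\{z_{j,i}:1\le j\le k,\ 1\le i\le N_j\}$ has law $\Ind(\lambda p)$. Draw $S$ given $W$ from the coupling of Theorem~\ref{thm:coupling}. For $x\in C_j$, let $E_x$ be the event that $x\in S\setminus W$, or that $x=z_{j,i}$ for some $m\le i\le N_j$. An example $x\in S$ can be unlabeled only on $E_x$. Using $\max\{t,0\}\le2^t$,
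\[
\Pr[E_x]\le\eta p(x)+p(x)\,\E2^{N_j-m+1}=(\eta+2^{1-m}e^\lambda)\,p(x)\le2\eta p(x).
\]

Guess the label of $x\in C_j$ by the one-inclusion rule trained on $\{z_{i,0}:i\ne j\}$, and let $f_x$ be the probability that this guess is wrong. Then $\sum_xp(x)f_x$ is the expected number of leave-one-out errors on $\{z_{1,0},\dots,z_{k,0}\}$, which is at most $d$. The guesses are independent of the events $E_x$. So some label of $S$ is wrong with probability at most $2\eta d=\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}
Run Algorithm~\ref{alg:sim} with $\eta=\delta^2/(r\ln|\Theta|)$. The simulation keeps a table of labels. Each entry is written once, by a request or by a guess, and later answers for that example are ignored.

In a given iteration, let $X'$ be the set of examples not yet in the table. Generate $V$ as $\{x:\tau_x\le1\}$, using independent exponential clocks $\tau_x$ of rates $\pi(x)$. Let $V_t=\{x\in X':\tau_x<t\}$. Let $Q^t_x$ be the posterior predictive law of the label of $x$, computed from the uniform prior on $\Theta$ and the labels of $V_t$ alone. If the posterior is undefined, choose $Q^t_x$ arbitrarily; this has probability zero in the ideal run. Draw $t$ uniformly from $[0,1]$, and guess each missing label of $S$ independently from $Q^t_x$.

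Fix $\theta$ and put $K_x(t)=\KL(P_\theta(\cdot\mid x)\,\|\,Q^t_x)$. Consider the ideal run, conditioned on the past. The labels in $X'$ are independent with laws $P_\theta(\cdot\mid x)$. Given the clocks, reveal those of $V\cap X'$ in clock order. The uniform mixture gives every outcome at least $1/|\Theta|$ times its probability under $\theta$. The chain rule for relative entropy therefore gives $\E\sum_{x\in V\cap X'}K_x(\tau_x)\le\ln|\Theta|$. Integrating each $\tau_x$ against its density $\pi(x)e^{-\pi(x)t}$, this reads
\begin{equation}\label{eq:kl}
\sum_{x\in X'}\pi(x)\int_0^1\E\bigl[\one[\tau_x\ge t]\,K_x(t)\bigr]\,dt\le\ln|\Theta|.
\end{equation}

Record all the random choices and table entries of a run. The records of the ideal and real runs have the same transition laws, except at guessed entries. There the ideal run draws from $P_\theta(\cdot\mid x)$ and the real run draws from $Q^t_x$. So the relative entropy of the ideal record with respect to the real one is the expected sum of $K_x(t)$ over the guessed entries of the ideal run.

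A guess at $x$ requires $x\in X'$, $\tau_x\ge t$ and $x\in S\setminus W$. Given the past, the last event has probability at most $\eta\pi(x)$, and it is independent of $t$, the clocks and the labels. By \eqref{eq:kl}, each iteration contributes at most $\eta\ln|\Theta|$. The total is at most $\delta^2$, and Pinsker's inequality bounds the total variation distance by $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agnostic}}

\begin{proof}
At each iteration, draw $(S,A,W)$ from Lemma~\ref{lem:weak}, or from Lemma~\ref{lem:strong} in the strongly repulsive case. Request the labels of $W$. Append $S$ to the transcript, with the true labels on $A$ and independent fair coin flips on $S\setminus A$. The other requested labels are not used in this iteration.

No example occurs in two batches. So, given the transcript and $S$, the appended labels are independent with means $u'(x)=\alpha u(x)+(1-\alpha)/2$. The output $\hat g$ thus has the law of the output of $\cA$ under $u'$. For every $g$ we have $R_{u'}(g)=\alpha R_u(g)+(1-\alpha)/2$. Hence
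\[
\E R_u(\hat g)-\min_{h\in\cH}R_u(h)=\frac1\alpha\Bigl(\E R_{u'}(\hat g)-\min_{h\in\cH}R_{u'}(h)\Bigr)\le\frac\varepsilon\alpha.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $n=D-1$. Take the coordinate vectors $e_1,\dots,e_n$ of $\mathbb{R}^{d-1}$, and $k-n$ distinct points of $\ell_1$-norm less than $1/2$. The pool consists of $\gamma$ copies of each of these $k$ points, where $\gamma$ is arbitrary.

Use the identity embedding, and a linkage threshold below the smallest distance between distinct points. Average linkage then returns the $k$ groups of copies. Let no example be labeled yet, and let the low-margin set be the whole pool. A round-robin batch of size $k$ labels one copy of every point, which determines all the labels. Here $\pi=1/\gamma$.

Draw $\sigma$ uniformly from $\{0,1\}^n$ and let the target be $h_\sigma(x)=\one[\sum_{i\le n}\sigma_ix_i>1/2]$. It gives label $\sigma_i$ to $e_i$ and label $0$ to the other points. A sample with law $\Ind(\lambda\pi)$ misses each group independently with probability $e^{-\lambda}$. The bits $\sigma_i$ of the missed groups remain uniform. So any learner recovers every label with probability at most $(1-e^{-\lambda}/2)^n$. If this is at least $1-\delta$, then $ne^{-\lambda}/2\le-\ln(1-\delta)\le2\delta$, as claimed.
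\end{proof}

\subsection{Proof of Theorem~\ref{thm:arbitrary}}

\begin{proof}
(a) Let $\lambda=rd/\delta$. Request the labels of $V\sim\Ind(\lambda\pi)$, draw $S$ independently of $V$, and label it with the predictor of Lemma~\ref{lem:predict}. In each iteration of the ideal run, the probability of a wrong guess is at most
\[
\sum_x\pi(x)\Pr[\hat h(x)\ne h(x)]\le\frac d\lambda=\frac\delta r.
\]

(b) Let $n\ge2$ and $k=\lceil\log_2(4n)\rceil$. Let $M$ consist of $n$ disjoint groups of $k$ examples, and let the pool contain $99nk$ further examples. Let $\cH$ consist of the labelings for which there is a bit $\sigma$ such that every example outside $M$ has label $\sigma$, and the labels in every group sum to $\sigma$ modulo $2$. This is a linear space over $\mathbb{F}_2$, so its VC dimension equals its dimension, $d=n(k-1)+1$. As $n\le d\le nk$ and $k\le\log_2(8n)$, we have $n\ge d/\log_2(8d)$.

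The algorithm labels one uniformly random group, computes $\sigma$, and predicts $\sigma$ everywhere. Its error is at most $0.01$, and $\pi=1/n$ on $M$.

Each of the two samples in the statement is a repulsive subset of $M$ with inclusion probabilities at most $1/2$. So it contains a whole group with probability at most $n2^{-k}\le1/4$. Draw the target uniformly from $\cH$. If no group is complete, the observed labels are independent of $\sigma$. With conditional probability at least $1/2$, the learner then errs on at least half of $X\setminus M$, and its error exceeds $0.49$. This event has probability at least $3/8$ on average over the targets, and hence for some target.
\end{proof}

\end{document}
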